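# Existence of a Convexifying Rescaling in Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising the objective and constraints of a nonconvex program to a power can create a saddle point. We determine when any increasing rescaling of these functions creates global saddle points for a whole region of right-hand sides. We assume that there are at least two constraints and that the perturbation function is continuous and strictly decreasing on the region, so that all constraints are binding. After an explicit normalization, suitable rescalings exist if and only if the perturbation function satisfies an inequality for mean-preserving spreads. For polynomial programs under the same assumptions, their existence is decidable, and an explicit family of rescalings succeeds whenever any rescaling does.

**Key words:** Nonconvex constrained optimization, Saddle point, Perturbation function, Convexification, $p$-th power formulation, Semialgebraic set

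## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, and let $f,g_1,\dots,g_m$ be continuous on $X$. For each right-hand side $b\in\mathbb R^m$ we study the problem

$$w(b)=\min\{f(x)\mid g_j(x)\le b_j,\ j=1,\dots,m,\ x\in X\}.\tag{1}$$

A *rescaling* is a tuple $\varphi=(\varphi_0,\dots,\varphi_m)$ of continuous, strictly increasing functions on $\mathbb R$. Replacing $f,g_j,b_j$ by $\varphi_0(f),\varphi_j(g_j),\varphi_j(b_j)$ does not change the solutions of (1). It replaces the perturbation function $w$ by the function $w_\varphi$ given by

$$w_\varphi(\varphi_1(b_1),\dots,\varphi_m(b_m))=\varphi_0(w(b)).$$

The Lagrangian of the rescaled problem has a global saddle point at $b$ exactly when some $\mu\in\mathbb R^m_+$ satisfies

$$\varphi_0(f(x))+\sum_{j=1}^m\mu_j\varphi_j(g_j(x))\ \ge\ \varphi_0(w(b))+\sum_{j=1}^m\mu_j\varphi_j(b_j),\qquad\forall x\in X.\tag{2}$$

If this holds at every $b$ in a box, then $w_\varphi$ is convex on the image of that box.

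Li (1995) and Xu (1997) obtained local saddle points from the choice $\varphi_i(s)=s^p$. Li and Sun (2001) showed that these are global for large $p$, under second-order conditions, uniqueness, and a condition on inactive constraints. Li (1996) used powers to convexify smooth noninferior frontiers. Further sufficient conditions for convexifying monotone functions appear in Sun, McKinnon and Li (2001) and Sun, Luo and Li (2007). In the opposite direction, Kannai and Mantel (1978) found Pareto sets that no rescaling makes convex. Necessary and sufficient conditions are known for the different problem in which only the value of a function is transformed (Kannai, 1977). To our knowledge, none has been given when all $m+1$ scales may be changed.

This paper supplies such conditions on open regions where $w$ is continuous and strictly decreasing. They identify the problems on which rescaling, in any form, can remove the duality gap throughout such a region.

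Section 2 shows that, for $m\ge2$, a convexifying rescaling is forced to be regular. This allows the search for a change of variables to be replaced by a linear problem, whose dual is the criterion we seek. Section 3 treats polynomial programs. There the criterion becomes a finite test, although the rescalings still range over all continuous increasing functions. Section 4 gives a family of quartic programs, all with unique solutions, in which powers fail and other rescalings sometimes succeed.

## 2. Existence of a Convexifying Rescaling

ASSUMPTION 2.1 *We have $m\ge2$. The set $Y\subset\mathbb R^m$ is an open set of feasible right-hand sides on which $w$ is continuous and strictly decreasing in each variable.*

This assumption is in force through Section 3. We call (1) *convexifiable over $Y$* if, for every compact $K\subset Y$, some rescaling satisfies (2) at all $b\in K$. The multiplier may depend on $b$, but the rescaling may not.

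Write $\hat b=(w(b),b)$, with coordinates indexed by $0,\dots,m$, and let $\Gamma=\{\hat b\mid b\in Y\}$. Locally, $\Gamma$ is the graph of a continuous, strictly decreasing function of any $m$ of its coordinates. A *slice* is a set $\{b\in Y\mid\hat b_i=t\}$. Thus level sets of $w$ count as slices.

We call $w$ *uniform* if near each point there is $\Lambda\ge1$ such that

$$\Lambda^{-1}\le\frac{w(b)-w(b+he_j)}h\le\Lambda,\qquad j=1,\dots,m.$$

Equivalently, any two points $y,y'\in\Gamma$ over a small box satisfy

$$\sum_{i=0}^m c_i(y_i-y_i')=0\quad\text{for some }c_i\in[\Lambda^{-1},\Lambda].\tag{3}$$

In this case the normal $n=(1,-\nabla w)$ exists almost everywhere, and the projections omitting one coordinate are bi-Lipschitz charts of $\Gamma$.

We call $w$ *regular* if it is uniform and $\nabla w$ is locally of bounded variation (BV). The class BV is invariant under bi-Lipschitz maps (Ambrosio, Fusco and Pallara, 2000, Theorem 3.16). Hence the functions $\log(n_i/n_l)$ are then locally BV in every chart. A strictly decreasing convex function on an open box is regular. So is a uniform function that is semiconcave or semialgebraic. Proposition 2.2 will reduce the general case to the regular one.

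A *spread* in a box $Q\subset Y$ is a pair of finitely valued random vectors $U,V\in Q$ with $E[V\mid U]=U$. Put

$$\Delta_i(t)=E(\hat V_i-t)_+-E(\hat U_i-t)_+,\qquad i=0,\dots,m.$$

THEOREM 2.1 *Let $w$ be regular on $Y$. The following are equivalent.*

(i) *Problem (1) is convexifiable over $Y$.*

(ii) *For each $b\in Y$, some rescaling makes $w_\varphi$ convex near the image of $b$.*

(iii) *Each point of $Y$ has a box neighborhood on which $\psi_0(w(b))+\sum_{j=1}^m\psi_j(b_j)$ is convex, for some convex $\psi_i:\mathbb R\to\mathbb R$ with $\psi_0$ strictly increasing.*

(iv) *Each point of $Y$ has a compact box neighborhood and a constant $C$ such that all spreads in that box satisfy*

$$Ew(U)-Ew(V)\le C\max_{0\le i\le m}\ \sup_t\Delta_i(t).\tag{4}$$

*If these hold, then for each compact $K\subset Y$ there are convex functions $\psi_i$ such that*

$$\varphi_i(s)=\int_0^s\exp\big(p\,\psi_i'(r)\big)\,dr\tag{5}$$

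*gives a global saddle point at every $b\in K$ for all sufficiently large $p$.*

The proof rests on two results. The first is an automatic regularity statement, similar in spirit to that of Debreu and Koopmans (1982) for separable quasiconvex functions. It is where $m\ge2$ is needed.

LEMMA 2.1 *Suppose that $w$ is uniform near $b$ and that $w_\varphi$ is uniform near the image of $b$. Then each $\varphi_i$ is bi-Lipschitz near $\hat b_i$. If both functions are regular, then $\varphi_i'$ is also BV near $\hat b_i$.*

*Proof.* Choose distinct indices $i,l,r$. Freeze any remaining coordinates and write $\Gamma$ near $\hat b$ as $y_r=R(y_i,y_l)$. Pick $c$ near $\hat b_l$ at which the monotone function $\varphi_l$ has a finite derivative. For $s$ near $\hat b_i$ and small $h>0$, define $h'$ by $R(s+h,c)=R(s,c+h')$. Applying (3) to $\Gamma$ and to $\varphi(\Gamma)$ gives

$$h'\asymp h,\qquad \varphi_i(s+h)-\varphi_i(s)\asymp\varphi_l(c+h')-\varphi_l(c),$$

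with constants independent of $s$ and $h$. Hence $\varphi_i$ is Lipschitz near $\hat b_i$. Exchanging the two surfaces shows that its inverse is Lipschitz.

Let $\tilde n$ be the normal of $\varphi(\Gamma)$. In the chart omitting $y_r$, the chain rule gives, almost everywhere,

$$\log\frac{n_i}{n_l}=\Big(\log\frac{\tilde n_i}{\tilde n_l}\Big)\circ\varphi+\log\varphi_i'(y_i)-\log\varphi_l'(y_l).\tag{6}$$

In the regular case both logarithmic ratios are BV. Averaging (6) over the variables other than $y_i$ shows that $\log\varphi_i'$ is BV. ∎

For convex functions $\psi_i$, put $D_i(s,t)=\psi_i(s)-\psi_i(t)-\psi_i'(t)(s-t)$. We say that $\psi$ *controls* $w$ on a box $Q$ if there is $C>0$ such that, for almost every $b\in Q$ and all $b'\in Q$, the points $z=\hat b$ and $y=\widehat{b'}$ satisfy

$$n(z)\cdot(y-z)+C\sum_{i=0}^mD_i(y_i,z_i)\ge0.\tag{7}$$

Control persists when convex functions are added to the $\psi_i$.

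PROPOSITION 2.1 *Let $w$ be uniform, let $K\subset Y$ be compact, and let each $\psi_i(s)-s^2$ be convex. If $\psi$ controls $w$ near each point of $K$, then (5) satisfies (2) at every $b\in K$ for all sufficiently large $p$.*

*Proof.* By compactness there are $\rho,C,\Lambda$ with the following property. For almost every $b$ in a neighborhood of $K$, the function $w$ is uniform with constant $\Lambda$ on the cube $\|b'-b\|_\infty\le\rho$, and (7) holds for all $b'$ in that cube.

Fix such a $b$, with $w$ differentiable at $b$ and each $\psi_i$ differentiable at $z_i=\hat b_i$. Define the increasing functions

$$E_i(s)=\frac{\varphi_i(s)-\varphi_i(z_i)}{\varphi_i'(z_i)}=\int_{z_i}^s e^{p(\psi_i'(r)-\psi_i'(z_i))}\,dr.$$

We prove that

$$\sum_{i=0}^m n_iE_i(y_i)\ge0\tag{8}$$

for $y=(f(x),g(x))$ and every $x\in X$. All lower bounds imposed on $p$ will be independent of $b$.

*Step 1: points $y\in\Gamma$ over the cube.* The $\psi_i$ may have large kinks, so we first truncate $y$. Put $\delta=1/(2C\Lambda)$. Let $a_i$ be the smallest number such that $\psi_i'(z_i)-\psi_i'(r)\le\delta$ on $(a_i,z_i]$, and set $y_i'=\max\{y_i,a_i\}$.

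The increasing function $u\mapsto u_0-w(u_1,\dots,u_m)$ is nonpositive at the coordinatewise minimum of $y'$ and $z$, and nonnegative at $y'$. The segment joining these points therefore contains some $y''\in\Gamma$. Let $P=\{i\mid y_i\ge z_i\}$. Then $z_i\le y_i''\le y_i$ for $i\in P$, and $y_i''=y_i'$ for $i\notin P$.

Take $p\ge C\Lambda$ with $e^{-p\delta}\le1/2$. We have $e^{pd}\ge1+pd$ for $d\ge0$, and $e^{-pd}\le1-d/(2\delta)$ for $0\le d\le\delta$. Integration gives

$$E_i(y_i'')\ge y_i''-z_i+C\Lambda D_i(y_i'',z_i)$$

for every $i$. Since $n_i\ge1/\Lambda$, inequality (7) implies (8) at $y''$.

Now pass from $y''$ to $y$. For $i\in P$, the value of $E_i$ increases by at least $y_i-y_i''$. For $i\notin P$, it decreases by at most $e^{-p\delta}(y_i''-y_i)$. By (3),

$$\sum_{i\notin P}(y_i''-y_i)\le\Lambda^2\sum_{i\in P}(y_i-y_i'').$$

Thus (8) holds at $y$ once $e^{-p\delta}\le\Lambda^{-4}$.

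*Step 2: arbitrary $x\in X$.* This step follows the localization idea of Li and Sun (2001). Fix $\varepsilon\in(0,\rho)$ with $\rho/\Lambda-m\Lambda\varepsilon>\varepsilon$, and let $y=(f(x),g(x))$.

Suppose first that $y_i\ge z_i+\varepsilon$ for some $i$. Then $E_i(y_i)\ge\varepsilon$. Strong convexity of $\psi_l$ gives $E_l\ge-1/(2p)$ everywhere, for every $l$. Hence (8) holds for large $p$.

Otherwise $y_i<z_i+\varepsilon$ for all $i$. If some $g_j(x)<b_j-\rho$, monotonicity of $w$ would give

$$f(x)\ge w(g(x))\ge w(b)+\rho/\Lambda-m\Lambda\varepsilon>z_0+\varepsilon,$$

a contradiction. So $g(x)$ lies in the cube. Step 1 applies to $(w(g(x)),g(x))$, and (8) follows from $f(x)\ge w(g(x))$.

Inequality (8) is (2) with $\mu_j=n_j\varphi_0'(z_0)/\varphi_j'(z_j)$. For fixed $p$ these multipliers are bounded. Passing to limits gives (2) at every $b\in K$. ∎

*Proof of Theorem 2.1.* Clearly (i) implies (ii).

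Assume (ii) at a point. Since $w_\varphi$ is convex and strictly decreasing, it is regular. By Lemma 2.1, each $\varphi_i$ is locally bi-Lipschitz with BV derivative. Choose a convex $\psi_i$ such that $\psi_i-\varphi_i$ is convex near the relevant coordinate. At almost every nearby $z\in\Gamma$, the tangent inequality for $w_\varphi$ reads

$$\sum_i\frac{n_i}{\varphi_i'(z_i)}\big(\varphi_i(y_i)-\varphi_i(z_i)\big)\ge0.$$

Also $\varphi_i(y_i)-\varphi_i(z_i)\le\varphi_i'(z_i)(y_i-z_i)+D_i(y_i,z_i)$. Thus $\psi$ controls $w$ near the point.

Assume instead (iii). The tangent inequality for the convex function in (iii) is

$$\psi_0'(z_0)\,n(z)\cdot(y-z)+\sum_iD_i(y_i,z_i)\ge0.$$

As $\psi_0'$ is locally bounded away from zero, we again obtain control.

In either case, cover $K$ by finitely many controlled boxes, sum the corresponding $\psi_i$, and add $s^2$. Proposition 2.1 gives (i) and the assertion about (5).

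Next assume (i). By what has just been proved, on a small box we may take $w_\varphi$ convex and Lipschitz, with each $\varphi_i$ convex. For large $L$, the function $w_\varphi(\zeta)+L\sum_j\zeta_j$ is convex and nondecreasing. Substituting $\zeta_j=\varphi_j(b_j)$ gives (iii).

It remains to compare (iii) and (iv) on a compact box $Q$. Let $I$ be a compact interval containing all coordinates of $\hat b$ for $b\in Q$. After a common positive scaling, the functions in (iii) have on $I$ the form

$$\psi_i(s)=\alpha_i+\beta_is+\int_I(s-t)_+\,d\nu_i(t),\qquad\beta_0=1,$$

with finite measures $\nu_i\ge0$. Conversely, all such functions are admissible. The function in (iii) is convex if and only if every spread satisfies

$$Ew(U)-Ew(V)\le\sum_i\int_I\Delta_i\,d\nu_i.\tag{9}$$

This implies (4), with $C$ equal to the total mass.

Conversely, the right side of (4) is the maximum of the right side of (9) over tuples $(\nu_i)$ of total mass at most $C$. These tuples form a weak\* compact convex set. Laws of spreads form a convex set. The difference of the two sides of (9) is affine in each argument and continuous in $(\nu_i)$. The minimax theorem (Fan, 1953) therefore gives one tuple satisfying (9) for all spreads. ∎

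The position of the $p$-th power among all rescalings is now clear. Call $w$ *semiconvex* on a box if $w(b)+C\|b\|^2$ is convex there for some $C$.

COROLLARY 2.1 *Let $f$ and the $g_j$ be positive on $X$, and let $w$ be uniform. If $w$ is semiconvex near each point of a compact set $K\subset Y$, all sufficiently large powers give saddle points throughout $K$. If some power gives saddle points throughout an open subset of $Y$, then $w$ is locally semiconvex there.*

*Proof.* Local semiconvexity is equivalent to local control by $\psi_i(s)=s^2$. For the first assertion, apply Proposition 2.1 with $\psi_i'(s)=c\log s$ on a compact positive interval containing all relevant values. Take $c$ large and extend $\psi_i$ so that $\psi_i(s)-s^2$ is convex. Then (5) is an affine function of $s^{cp+1}$ on that interval. For the second assertion, the passage from (ii) to control allows quadratic $\psi_i$, since powers are smooth. ∎

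We now remove the regularity hypothesis. The first stage below uses the standard sequences of measurement theory (Debreu, 1960; Krantz et al., 1971).

For each $i$, cover the projection of $\Gamma$ on axis $i$ by the interiors of a locally finite family of compact subintervals $[\alpha,\beta]$. Choose each interval inside one side of a small box, about some $z\in\Gamma$, over which $\Gamma$ is a graph $y_r=R(y_i,y_l,\dots)$ with $i,l,r$ distinct. Given a finite measure on each interval, sum suitably small positive multiples of these measures and add Lebesgue measure off the projection. Take the primitive as the new scale on axis $i$. Do this twice, with the following measures.

*Stage 1.* Freeze the other coordinates at $z$. For small $\delta>0$, put $s_0=\alpha$ and define

$$R(s_{q+1},z_l)=R(s_q,z_l+\delta),$$

stopping before $\beta$ is exceeded. Use any weak limit, as $\delta\to0$, of the uniform probability measure on the points $s_q$.

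*Stage 2.* In the scales obtained from Stage 1, use $e^{u(s)}ds$. Here $u(s)$ is the average of $\log(n_i/n_l)$ over the section $y_i=s$ of the box.

Let $\chi$ be the composite change of scales. We say that the construction *succeeds* if both stages give rescalings and $w_\chi$ is regular.

PROPOSITION 2.2 *Under Assumption 2.1 alone, (1) is convexifiable over $Y$ if and only if the construction succeeds and $w_\chi$ satisfies condition (iv) of Theorem 2.1.*

*Proof.* Sufficiency follows from Theorem 2.1, because rescalings can be composed.

For necessity, fix a point of $\Gamma$. Only finitely many intervals of the construction meet small neighborhoods of its coordinates. Choose one $\varphi$ that convexifies $\Gamma$ near that point and near the closures of the associated boxes.

By (3) for $\varphi(\Gamma)$, all increments $\varphi_i(s_{q+1})-\varphi_i(s_q)$ are comparable to $\varphi_l(z_l+\delta)-\varphi_l(z_l)$, uniformly in $q$ and $\delta$. Each Stage 1 measure is therefore bounded above and below by positive multiples of $d\varphi_i$ on its interval. In the new scales, $\varphi_i$ is locally bi-Lipschitz and $\Gamma$ is uniform.

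Averaging (6) now shows that $u-\log\varphi_i'$ is bounded and BV. After Stage 2, each $\varphi_i\circ\chi_i^{-1}$ is therefore locally bi-Lipschitz with BV derivative. Another use of (6) transfers regularity from $\varphi(\Gamma)$ to $\chi(\Gamma)$. Theorem 2.1 then gives (iv). ∎

## 3. Polynomial Programs

In this section $X$, $Y$, $f$ and the $g_j$ are semialgebraic, and hence so is $w$. Polynomial programs are the main example. We use quantifier elimination, transfer between real closed fields, curve selection, Puiseux expansions and Nash stratification (Bochnak, Coste and Roy, 1998; for algorithms, Basu, Pollack and Roy, 2006).

The criterion involves the rate at which negative curvature blows up. Different coordinates can approach their limits on different scales, so we need iterated limits.

Let $A$ be a finite index set, and let $\Omega\subset\mathbb R^A\times\mathbb R_+^A$ be semialgebraic. For $\emptyset\ne I\subset A$ and $t\in\mathbb R^A$, define $\partial_{I,t}\Omega$ as follows. It consists of the points $(\bar y_j,\bar q_j)_{j\in A\setminus I}$ for which there are a constant $M$ and a sequence of points $(y,q)\in\Omega$ with

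$$\begin{aligned}&0<|y_i-t_i|\to0,\quad q_i\le M|y_i-t_i|&&(i\in I),\\&(y_j,q_j)\to(\bar y_j,\bar q_j)&&(j\in A\setminus I).\end{aligned}\tag{10}$$

This set is semialgebraic, uniformly in $t$. We say that $\Omega$ is *obstructed at $t$* if

$$\partial_{I_r,t}\cdots\partial_{I_1,t}\Omega\ne\emptyset$$

for some ordered partition $I_1,\dots,I_r$ of $A$. The last set is a subset of a one-point space. Obstruction is a first-order condition, and it depends only on the part of $\Omega$ with $y$ near $t$.

LEMMA 3.1 *Suppose that $y$ is bounded on $\Omega$. The following are equivalent.*

(a) *There are integrable functions $F_i\ge0$ and null sets $N_i\subset\mathbb R$ such that $\sum_iF_i(y_i)q_i\ge1$ whenever $(y,q)\in\Omega$ and $y_i\notin N_i$ for all $i$.*

(b) *The set $\Omega$ is obstructed at no point.*

(c) *There are a finite nonempty set $T\subset\mathbb R$ and $\gamma\in(0,1)$ such that $\sum_i\operatorname{dist}(y_i,T)^{\gamma-1}q_i\ge1$ whenever $(y,q)\in\Omega$ and no $y_i$ lies in $T$.*

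*Proof.* Clearly (c) implies (a).

*(a) implies (b).* Enlarge $N_j$ to contain all non-Lebesgue points of $F_j$. We show that (a) passes to $\partial_{I,t}\Omega$, with the remaining functions and null sets.

Take $(\bar y,\bar q)\in\partial_{I,t}\Omega$ with all $\bar y_j\notin N_j$. Curve selection realizes (10) along a semialgebraic arc $(y(s),q(s))$ as $s\downarrow0$. Each nonconstant coordinate satisfies $y_i(s)-y_i(0)\sim cs^a$ and $y_i'(s)\sim cas^{a-1}$, with $c\ne0$ and $a>0$. Thus a set of density zero at $y_i(0)$ has a preimage of density zero at $s=0$.

Fix $\varepsilon>0$. For $j\notin I$, the set $\{F_j>F_j(\bar y_j)+\varepsilon\}$ has density zero at $\bar y_j$. For $i\in I$, the set $\{r\mid F_i(r)|r-t_i|>\varepsilon\}$ has density zero at $t_i$. Indeed, its part with $h<|r-t_i|\le2h$ has measure at most

$$\frac{2h}{\varepsilon}\int_{|r-t_i|\le2h}F_i=o(h).$$

We can therefore find $s\downarrow0$ avoiding all these sets and the $N_i$. Constant coordinates avoid them automatically. For these $s$,

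$$1\le\sum_{j\notin I}\big(F_j(\bar y_j)+\varepsilon\big)q_j(s)+|I|M\varepsilon.$$

Letting $s$ and then $\varepsilon$ tend to zero proves the claim. Once all indices have been removed, (a) says that the remaining set is empty.

*(b) implies (c).* Suppose that (c) fails. For every $T$ and $\gamma$ there is a point of $\Omega$ with $y_i\notin T$ and $q_i<\operatorname{dist}(y_i,T)^{1-\gamma}$ for all $i$. Take an ultraproduct of these points as $T$ increases through the finite sets and $\gamma\downarrow0$.

We obtain a real closed field $\mathbb F\supset\mathbb R$ and a point $(y,q)\in\Omega(\mathbb F)$. Let $t_i\in\mathbb R$ be the standard part of $y_i$, and put $d_i=|y_i-t_i|$. Then

$$d_i\text{ is a positive infinitesimal},\qquad q_i\le d_i^{1-\gamma}\ \text{ for all rational }\gamma\in(0,1).\tag{11}$$

We prove by induction on $|A|$ that such a point forces an obstruction at $t$. For $A=\emptyset$, this says that $\Omega$ is nonempty, which follows by transfer.

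Otherwise, let $d=\min_id_i$ and

$$\mathcal O=\{a\in\mathbb F\mid |a|\le d^{-\gamma}\text{ for all rational }\gamma>0\}.$$

This is a convex subring containing $\mathbb R$ and all $y_i,q_i$. Let $\mathfrak m$ be its maximal ideal. The set $I=\{i\mid d_i\in\mathfrak m\}$ is nonempty, since $d\in\mathfrak m$. By (11), each $q_i/d_i$ is bounded above by $d^{-\gamma}$ for every rational $\gamma>0$, and so lies in $\mathcal O$.

A convex subring containing $\mathbb R$ contains a real closed field $\mathbb F'\supset\mathbb R$ that maps isomorphically onto its residue field (van den Dries and Lewenberg, 1995). For $j\notin I$, let $(\bar y_j,\bar q_j)$ be the residues of $(y_j,q_j)$ in $\mathbb F'$. The residue map preserves weak inequalities, and $d_j\notin\mathfrak m$. Hence these residues again satisfy (11).

Choose $M\in\mathbb F'$ exceeding all $q_i/d_i$. For each positive tolerance in $\mathbb F'$, the point $(y,q)$ satisfies the conditions in (10) to that tolerance. By transfer, some point of $\Omega(\mathbb F')$ does too. Thus $(\bar y,\bar q)\in(\partial_{I,t}\Omega)(\mathbb F')$, and the induction hypothesis completes the proof. ∎

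Suppose now that $w$ is uniform. Let $Y^\circ$ be the largest open subset of $Y$ on which $w$ is $C^2$; its complement in $Y$ has dimension less than $m$. For $b\in Y^\circ$ and $v\in\mathbb R^m$, put $v_0=\nabla w(b)\cdot v$. For $S\subset Y$, define

$$\Omega(S)=\big\{(\hat b,(v_0^2,\dots,v_m^2))\ \big|\ b\in S\cap Y^\circ,\ v^T\nabla^2w(b)v=-1\big\}.$$

Call $b\in Y$ an *obstruction point* if $\Omega(Y)$ is obstructed at $\hat b$. Call it a *crease point* if the directional derivatives satisfy $w'(b;v)+w'(b;-v)<0$ for some $v$.

THEOREM 3.1 *Let $w$ be uniform and semialgebraic on $Y$. Then (1) is convexifiable over $Y$ if and only if there is no obstruction point and the crease points lie in finitely many slices.*

*In that case, for each compact $K\subset Y$ there are a finite set $T$ and $\gamma\in(0,1)$ such that (5), with every $\psi_i$ equal to*

$$\theta(s)=s^2+\sum_{t\in T}\big(|s-t|+|s-t|^{1+\gamma}\big),\tag{12}$$

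*gives saddle points throughout $K$ for all sufficiently large $p$.*

*Proof. Necessity.* By Theorem 2.1, $G(b)=\psi_0(w(b))+\sum_j\psi_j(b_j)$ is convex on a small box $Q$ about any given point. Take an interior point $b\in Y^\circ$ at which every $\psi_i'$ is differentiable at $\hat b_i$. The second-order expansion of $G$ gives

$$\psi_0'(\hat b_0)\,v^T\nabla^2w(b)v+\sum_{i=0}^m\psi_i''(\hat b_i)v_i^2\ge0.$$

The $\psi_i''$ are locally integrable, and $\psi_0'$ is locally bounded away from zero. Hence condition (a) of Lemma 3.1 holds for $\Omega(\operatorname{int}Q)$. The given point is therefore not an obstruction point.

If all $\psi_i$ are differentiable at $\hat b_i$, convexity of $G$ gives $w'(b;v)+w'(b;-v)\ge0$. So the crease points lie in countably many slices. Partition their lift to $\Gamma$ into finitely many connected Nash manifolds. Some coordinate must be constant on each manifold, since otherwise every slice would meet it in a null set. Thus finitely many slices suffice.

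*Sufficiency.* Cover $K$ by the interiors of finitely many compact boxes in $Y$, with union $K'$. Let $\Lambda$ be a common uniformity constant on these boxes. An obstruction of $\Omega(K')$ could occur only at a point $\hat b$ with $b\in K'$, so there is none.

Take $T$ and $\gamma$ from Lemma 3.1(c), and enlarge $T$ so that the crease points lie in the slices $\hat b_i\in T$. We call these the $T$-slices. Off them, on $K'\cap Y^\circ$,

$$v^T\nabla^2w(b)v+\gamma^{-1}\sum_{i=0}^m\theta''(\hat b_i)v_i^2\ge0.\tag{13}$$

Choose $C_0\ge1/\gamma$ with $e^{2C_0}\ge\sqrt m\Lambda^2$, and let $\psi_0'=\exp(C_0\theta')$. Let $B$ bound $\psi_0'$ on a neighborhood of $w(K')$. Put $\psi_j=C_1\theta$ for $j\ge1$, where $C_1\ge B\max\{1/\gamma,\Lambda\}$. We show that the resulting function $G$ is convex on each box.

The following sets have dimension at most $m-2$:

- intersections of two distinct $T$-slices;
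- points of a slice $b_j=t\in T$ where the restriction of $w$ to that slice is not differentiable;
- points where a level set $w=t\in T$ is not a $C^1$ hypersurface.

Almost every line misses these sets, crosses the $T$-slices transversally, and meets them and $Y\setminus Y^\circ$ in finitely many points. Fix such a line, with direction $v$. Between the exceptional points, (13) gives $G''\ge0$. At an exceptional point $b$, there are three cases for the jump in slope.

Case (a): $b$ lies on no $T$-slice. It is not a crease point, so the jump is nonnegative.

Case (b): $b_j\in T$ for some $j\ge1$. Differentiability along the slice and the Lipschitz bound give $w'(b;v)+w'(b;-v)\ge-2\Lambda|v_j|$. The term $\psi_j$ contributes a jump of $2C_1|v_j|$. The total is nonnegative.

Case (c): $w(b)=t\in T$. Orient the line so that $w$ increases through $t$. Near $b$, the quantity $|w-t|$ lies between $\Lambda^{-1}$ and $\sqrt m\Lambda$ times the distance to the level set. By transversality, the slopes $a^-,a^+$ of $w$ before and after $b$ are positive, with $a^-/a^+\le\sqrt m\Lambda^2$. The jump is $\psi_0'(t+)a^+-\psi_0'(t-)a^-$. It is nonnegative because $\psi_0'(t+)/\psi_0'(t-)=e^{2C_0}$.

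Thus $G$ is convex on almost every line, and hence on the box by continuity. As in Theorem 2.1, $\psi$ controls $w$. On bounded intervals, $\psi_0''$ is at most a constant times $\theta''$ as a measure. Therefore $(\theta,\dots,\theta)$ also controls $w$, and Proposition 2.1 applies. ∎

For $T=\emptyset$, formulas (5) and (12) give the exponential rescaling, which is a power of the exponentially transformed data. The other terms in (12) modify it at finitely many values. The next theorem removes the uniformity hypothesis.

THEOREM 3.2 *Let the data and $Y$ be semialgebraic, and let Assumption 2.1 hold. There is a semialgebraic rescaling $\chi$ such that (1) is convexifiable over $Y$ if and only if $w_\chi$ is uniform and satisfies the two conditions of Theorem 3.1.*

*In that case, on each compact subset of $Y$, the rescaling $\chi$ followed by a rescaling of the form (5), (12) gives saddle points for all sufficiently large $p$. If the data and $Y$ have real algebraic coefficients, then $\chi$ is computable and convexifiability over $Y$ is decidable.*

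*Proof.* Let $\Gamma^\circ$ consist of the points near which $\Gamma$ is $C^1$ with all normal components positive. Strict monotonicity gives $\dim(\Gamma\setminus\Gamma^\circ)<m$. Let $T_i$ be the set of $t$ for which $\Gamma\cap\{y_i=t\}$ is nonempty and misses $\Gamma^\circ$. Each nonempty slice has dimension $m-1$, so $T_i$ is finite.

For $t\in T_i$, fix $l\ne i$ and choose $z\in\Gamma$ with $z_i=t$ and $z_l\notin T_l$. This is possible because $m\ge2$, so that $y_l$ varies over an interval within the slice. Freezing the other coordinates at $z$ gives a decreasing semialgebraic curve $y_l=\sigma(y_i)$.

Define $\chi_i$ to equal $-\sigma$ plus a constant on a small closed interval about $t$. Choose these intervals disjoint, with $\sigma$ of class $C^1$ and $\sigma'\ne0$ away from $t$. Extend $\chi_i$ continuously with slope one elsewhere.

Suppose that (1) is convexifiable, and fix $y\in\Gamma$. Choose one $\varphi$ that convexifies $\Gamma$ near $y$ and near the finitely many reference points used below. We claim that $\chi_i\circ\varphi_i^{-1}$ is bi-Lipschitz near $\varphi_i(y_i)$ for every $i$.

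If $y_i\notin T_i$, some point of $\Gamma^\circ$ has $i$-th coordinate $y_i$. Lemma 2.1 at that point shows that $\varphi_i$ is bi-Lipschitz near $y_i$. So is $\chi_i$.

If $y_i\in T_i$, use the point $z$ chosen above. The preceding argument shows that $\varphi_l$ is bi-Lipschitz near $z_l$. By (3) for $\varphi(\Gamma)$, the map $\varphi_l\circ\sigma\circ\varphi_i^{-1}$ is locally bi-Lipschitz. The claim follows.

Since $\varphi(\Gamma)$ is uniform near $\varphi(y)$, the surface $\chi(\Gamma)$ is uniform near $\chi(y)$. Theorem 3.1, applied to the rescaled problem, now gives the characterization and the stated family.

All choices defining $\chi$ can be made by quantifier elimination with algebraic sample points. Uniformity and the absence of obstruction points are first-order conditions. For the crease condition, compute a stratification of the lifted crease set into connected Nash manifolds, and test whether each has a constant coordinate. ∎

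COROLLARY 3.1 *Let $w$ be uniform and semialgebraic, and let (1) be convexifiable over $Y$. In each compact subset of $Y$, the points near which $w$ is not semiconvex lie in finitely many slices.*

*Proof.* The function (12) controls $w$ and is $C^2$ off $T$. ∎

## 4. Illustrative Example

EXAMPLE 4.1 Let $A$ be a nonzero $2\times2$ matrix with $\|A\|\le1/4$. Consider

$$\begin{aligned}\min\quad&-u_1-u_2-\xi^TAu+\tfrac14\|\xi\|^4\\ \text{s.t.}\quad&u_1\le b_1,\quad u_2\le b_2,\\&(u,\xi)\in[-1,1]^4,\end{aligned}$$

with $Y=(-1,1)^2$. Minimization over $\xi$ replaces the last two terms by $-\frac34\|Au\|^{4/3}$, whose gradient has norm at most $1/4$. Every $b\in Y$ therefore has a unique global solution, with $u=b$, and

$$w(b)=-b_1-b_2-\tfrac34\|Ab\|^{4/3}.$$

This function is uniform and $C^1$, but it is not semiconvex near $0$. After constants are added to make the data positive, Corollary 2.1 shows that no power gives saddle points throughout a neighborhood of $0$.

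If $A$ is invertible, then off the axes

$$\nabla^2w(b)\succeq-C\|b\|^{-2/3}I\succeq-C\operatorname{diag}\big(|b_1|^{-2/3},|b_2|^{-2/3}\big).$$

Hence $w(b)+C'(|b_1|^{4/3}+|b_2|^{4/3})$ is convex for large $C'$. By Theorem 2.1(iii), the problem is convexifiable.

If $A$ has rank one, write $\|Ab\|=|a\cdot b|$. When $a$ is parallel to $e_1$ or $e_2$, condition (iii) again holds. When $a$ is parallel to $(1,1)$, the function $w$ depends only on $b_1+b_2$, and rescaling the objective makes it linear.

For every other direction of $a$, the problem is not convexifiable, and (4) provides a certificate. Let $U$ be uniform on $N$ equally spaced points of a fixed short segment of the line $a\cdot b=0$. Let $V=U\pm a/N$, with equally likely signs. Then

$$Ew(U)-Ew(V)\asymp N^{-4/3}.$$

The points have spacing of order $1/N$ in each of the three coordinates of $\hat b$. For any $i$ and $t$, only $O(1)$ of them contribute positively to $\Delta_i(t)$, and each contributes $O(N^{-2})$. Thus (4) fails. No rescaling gives saddle points throughout a neighborhood of any point of this line.

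## 5. Final Remarks

The characterization requires two constraints. For $m=1$, taking $\varphi_0(s)=s$ and $\varphi_1=-w$ near $K$ makes a continuous, strictly decreasing perturbation function affine there. Proposition 2.1, whose proof does not use $m\ge2$, then gives global saddle points on $K$. With two or more constraints, each scale must serve a continuum of values of the other coordinates. This is the source of both Lemma 2.1 and the failure in Example 4.1.

Strict monotonicity is a real restriction. If $w$ is locally independent of $b_j$, then (2) forces $\mu_j=0$, so a saddle point must also be one for the problem with that constraint deleted. Condition (ii) in Theorem 2.2 of Li and Sun (2001) addresses this situation at a single right-hand side. Our results apply to the reduced problem whenever it satisfies Assumption 2.1. They do not cover regions across which the set of binding constraints changes.

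Finally, the rescaling may depend on the compact set $K$. We have not bounded the parameter $p$ or the running time of the decision procedure.
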